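\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Av}{Av}

\title{Sharp noise thresholds for the compatibility of random measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
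We study the white-noise compatibility degree $\tau$ of $g$ independent Haar-random projective measurements on $\C^d$ as $d\to\infty$. For random bases and every sequence $g=g(d)$, we prove that $\tau\sim\Lambda(g\log d/d)/g$ in probability, where $\Lambda(\gamma)\geq1$ solves $\Lambda-1-\log\Lambda=\gamma$. For balanced dichotomic measurements, we prove that $\tau\sim2/\sqrt g$ if $1\ll g\ll d$ and that $\tau\sim\sqrt{2/(\pi d)}$ if $g\gg d$. In this model we obtain only the order of $\tau$ when $g$ and $d$ are comparable. For each fixed $g\geq3$, we show that the dichotomic compatibility degree exceeds $1/\sqrt g$ by a fixed margin with high probability, which disproves a conjecture of Bluhm, Lancien and Nechita. The main new ingredients are two constructions of joint measurements adapted to the sampled measurements.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

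\subsection{Introduction}
Several quantum measurements are called compatible when a single device can return an outcome for each of them, with the correct statistics. Bell nonlocality and steering both require measurements for which this is impossible \cite{HMZ16}. Since enough noise makes any family compatible, one can rank families by the noise level at which this happens.

Bluhm, Lancien and Nechita \cite{BLN25} asked where a typical family stands in this ranking. Using witnesses, they showed that Haar-random dichotomic measurements are within a constant factor of the optimum when there are not too many of them, and that many Haar-random bases are within a logarithmic factor of the cloning bound. They found exact limits for pairs, and conjectured that any fixed number of random balanced dichotomic measurements is asymptotically optimal.

A witness bounds the threshold from one side only. Locating it requires a joint measurement as well. The known general constructions are universal, in that they apply to every family of a given type. They come from cloning \cite{Wer98,HSTZ14}, from the covariant measurement \cite{WJD07,APB07,BN22a}, from free spectrahedra \cite{BN18} and from sums of squares \cite{Des26}. Optimal joint measurements are also known for certain highly structured families \cite{DSFB19,DF26}. In this paper we build joint measurements that exploit the randomness of the family. They match the witness bounds to leading order for any number of random bases, and for a large but sublinear number of dichotomic measurements.

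\subsection{Main results}
The compatibility degree $\tau$ of a family is the largest $t$ such that the family becomes compatible when mixed with a fraction $1-t$ of uniform noise (Definition \ref{def:tau}). Smaller values mean stronger incompatibility. ``With high probability'' means with probability tending to $1$.

Let first $\mathrm P_1,\dots,\mathrm P_g$ be the dichotomic measurements given by independent Haar-random projections of rank $d/2$ on $\C^d$, with $d$ even. For fixed $g$ and large $d$, the smallest compatibility degree of $g$ dichotomic measurements is $1/\sqrt g$ \cite{BN18}. Conjecture 7.1 of \cite{BLN25} states that $\tau(\mathrm P_1,\dots,\mathrm P_g)$ converges to this value, and that paper proves it for $g=2$. Theorem \ref{th:fixed} shows that it fails in all other cases.

\begin{theorem*}
Fix $g\geq3$. With high probability as $d\to\infty$,
\[ \tau(\mathrm P_1,\dots,\mathrm P_g)\geq\frac1{\sqrt g}\left(1+\frac1{128\,g\,(2+\sqrt g)^2}\right). \]
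\end{theorem*}

For large $g$ the true gap is a factor $2$, as we see from Theorem \ref{th:dichotomic}.

\begin{theorem*}
Let $g,d\to\infty$. Then, in probability,
\[ \sqrt g\;\tau(\mathrm P_1,\dots,\mathrm P_g)\to2\quad\text{if }g/d\to0,\qquad\quad
\sqrt d\;\tau(\mathrm P_1,\dots,\mathrm P_g)\to\sqrt{2/\pi}\quad\text{if }g/d\to\infty. \]
\end{theorem*}

For $g\leq3d$, the previous bounds were $1\leq\sqrt g\,\tau\leq31$ \cite{BN18,BLN25}.

Let now $\mathrm B_1,\dots,\mathrm B_g$ be the measurements in independent Haar-random bases of $\C^d$. It is proved in \cite{BLN25} that $\tau\to1/2$ for $g=2$, and that $\tau\leq(135\log d-1)/(d-1)$ with high probability for $g\geq2d$. Define $\Lambda:[0,\infty)\to[1,\infty)$ by
\begin{equation}\label{eq:Lambda}
\Lambda(\gamma)-1-\log\Lambda(\gamma)=\gamma .
\end{equation}
Theorem \ref{th:bases} gives one formula for all numbers of bases.

\begin{theorem*}
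For every sequence $g=g(d)\geq1$,
\[ \frac{g\,\tau(\mathrm B_1,\dots,\mathrm B_g)}{\Lambda(g\log d/d)}\xrightarrow[d\to\infty]{}1\qquad\text{in probability.} \]
\end{theorem*}

Thus $\tau\sim1/g$ for $g\ll d/\log d$ and $\tau\sim(\log d)/d$ for $g\gg d/\log d$. In these two regimes, random bases are asymptotically the most incompatible bases. This is no longer true when $g\log d/d$ tends to a small positive constant (Corollary \ref{cor:optimal}).

\subsection{Organization of the paper}
Section \ref{sec:prelim} recalls the tools we need and proves a lemma that turns approximate joint measurements into exact ones. Sections \ref{sec:dichotomic} and \ref{sec:bases} treat dichotomic measurements and bases, and can be read independently. Section \ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We put $[n]=\{1,\dots,n\}$ and $(a)_n=a(a+1)\cdots(a+n-1)$. Logarithms are natural. For $d\times d$ matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms, and $\tr=\Tr/d$. The symbol $\Av$ denotes the uniform average over a finite set, while $\E$ and $\P$ refer to the random measurements. Integrals $\int\cdot\dd\varphi$ are taken against the uniform probability measure on the unit sphere of $\C^d$.

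\subsection{Measurement incompatibility}
A POVM with $k$ outcomes is a tuple of $k$ positive semidefinite matrices with sum $I$. Let $E=(E_{i|x})_{i\in[k],x\in[g]}$ be a family of $g$ POVMs on $\C^d$.

\begin{definition}\label{def:tau}
The family $E$ is \emph{compatible} if there is a POVM $(J_f)_{f\in[k]^g}$, called a joint measurement, such that $E_{i|x}=\sum_{f:f(x)=i}J_f$ for all $i,x$. With $E^{(t)}_{i|x}=tE_{i|x}+(1-t)I/k$, the \emph{compatibility degree} is
\[ \tau(E)=\max\{t\in[0,1]:E^{(t)}\text{ is compatible}\}. \]
\end{definition}

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item For any two families, $1/\tau(E\cup E')\leq1/\tau(E)+1/\tau(E')$. In particular $\tau(E)\geq1/g$.
\item If $k=2$ and $d$ is even, then $\tau(E)\geq c(d):=2^{-d}\binom d{d/2}\sim\sqrt{2/(\pi d)}$.
\item If $E$ consists of basis measurements, then $\tau(E)\geq(H_d-1)/(d-1)$, where $H_d=\sum_{j=1}^d1/j$.
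\end{enumerate}
\end{proposition}

\begin{proof}
Point (1) is the usual mixing argument \cite{HMZ16}. With probability $p$, perform an optimal joint measurement for $E$ and draw the outcomes of $E'$ uniformly; otherwise do the reverse. The visibilities are $p\tau(E)$ and $(1-p)\tau(E')$, and we choose $p$ to make them equal. Point (2) is from \cite{BN22a}. Point (3) is the model of \cite{WJD07,APB07}, expressed in terms of compatibility in \cite{UMG14}.
\end{proof}

\subsection{Incompatibility witnesses}
Suppose that Hermitian matrices $W_{i|x}$ and $R$ satisfy $\sum_xW_{f(x)|x}\leq R$ for all $f$. If $J$ is a joint measurement for $E^{(t)}$, then
\begin{equation}\label{eq:witness}
\sum_{x,i}\Tr\big(W_{i|x}E^{(t)}_{i|x}\big)=\sum_f\Tr\Big(J_f\sum_xW_{f(x)|x}\Big)\leq\Tr R .
\end{equation}
For projective measurements, the choice $W=E$ gives the bound used in \cite{DSFB19,BLN25}:
\begin{equation}\label{eq:colinear}
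\tau(E)+\frac{1-\tau(E)}k\leq\frac1g\max_f\Big\|\sum_xE_{f(x)|x}\Big\| .
\end{equation}
For dichotomic projective measurements $E_{\pm|x}=(I\pm A_x)/2$, semidefinite duality gives the exact formula
\begin{equation}\label{eq:sdp}
\frac1{\tau(E)}=\max\Big\{\sum_x\Tr(A_xW_x):\ \sum_x\eps_xW_x\leq\rho\ \text{ for all }\eps\in\{\pm1\}^g\Big\},
\end{equation}
where $\rho$ ranges over states and the $W_x$ over Hermitian matrices; see \cite{BN22b} and \cite[Section 3.1]{BLN25}.

\subsection{Approximate joint measurements}
Our constructions have only approximately the right marginals. The next lemma repairs them. Its useful feature is that the errors of different measurements add in square.

\begin{lemma}\label{lem:repair}
Let $t\in[0,1]$, $\delta>0$, and let $G_f\geq0$ for $f\in[k]^g$. Set
\[ Y=\Av_fG_f,\qquad Y_{i|x}=\Av_{f:f(x)=i}G_f,\qquad\Delta_{i|x}=t(kE_{i|x}-I)-(Y_{i|x}-Y). \]
Assume that
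\[ \|Y-I\|\leq\delta,\qquad\max_{i,x}\|\Delta_{i|x}\|\leq\delta,\qquad\sum_x\Av_i\|\Delta_{i|x}\|^2\leq\delta^2 . \]
Then $\tau(E)\geq t/(1+9\delta)$.
\end{lemma}

\begin{proof}
Put $Z_{i|x}=\Delta_{i|x}/(4\delta)$, so that $\Av_iZ_{i|x}=0$ and $\|Z_{i|x}\|\leq1/4$. For a $k$-tuple $X$ of Hermitian matrices, write $|X|=(\Av_i\|X_i\|^2)^{1/2}$. Fix $x$, and consider the compact convex set of tuples with
\[ \Av_iX_i=0,\qquad\max_i\|X_i\|\leq\tfrac14,\qquad|X|\leq|Z_{\cdot|x}| . \]
The continuous map $F(X)_i=\frac12(Z_{i|x}-X_i^2+\Av_jX_j^2)$ preserves this set. Indeed, $F(X)$ has average zero, $\|F(X)_i\|\leq\frac12(\frac14+\frac18)$, and $|F(X)|\leq\frac12(|Z_{\cdot|x}|+\frac12|X|)$. Brouwer's theorem provides a fixed point $(X_{i|x})_i$, which satisfies
\[ 2X_{i|x}+X_{i|x}^2-V_x=Z_{i|x},\qquad V_x:=\Av_jX_{j|x}^2 . \]
Since $\sum_x\|V_x\|\leq\sum_x|Z_{\cdot|x}|^2\leq1$, the matrices
\[ H_f=\Big(I+\sum_xX_{f(x)|x}\Big)^2+I-\sum_xV_x \]
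are positive semidefinite. The $X_{\cdot|y}$ have average zero, so
\[ \Av_{f:f(x)=i}H_f=(I+X_{i|x})^2+I-V_x=2I+Z_{i|x}. \]
Therefore $G_f+4\delta H_f+(1+\delta)I-Y$ is positive semidefinite, and its average over $\{f:f(x)=i\}$ is $t(kE_{i|x}-I)+(1+9\delta)I$. Dividing by $k^g(1+9\delta)$ gives a joint measurement for $E^{(t/(1+9\delta))}$.
\end{proof}

\subsection{Models of random measurements}
Let $U_1,\dots,U_g$ be independent Haar unitaries on $\C^d$. In the dichotomic model, $d$ is even and
\[ A_x=U_x\diag(I_{d/2},-I_{d/2})U_x^*,\qquad\mathrm P_x=\Big(\frac{I+A_x}2,\frac{I-A_x}2\Big). \]
In the basis model, $u_{i|x}$ is the $i$-th column of $U_x$, and $\mathrm B_x=(P_{i|x})_{i\in[d]}$ with $P_{i|x}=\proj{u_{i|x}}$. We abbreviate the two families by $\mathrm P$ and $\mathrm B$.

We use two facts about Haar unitaries. The first is strong asymptotic freeness \cite{CM14}. For fixed $g$, the normalized trace and the norm of any polynomial in $A_1,\dots,A_g$ converge in probability to those of the same polynomial in the generators $a_1,\dots,a_g$ of $\mathbb Z_2*\dots*\mathbb Z_2$, taken in the reduced group $C^*$-algebra.

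The second is concentration \cite[Corollary 17]{MM13}. Equip $U(d)^n$ with the distance $(\sum_x\|U_x-U'_x\|_2^2)^{1/2}$. Every real $L$-Lipschitz function $F$ satisfies
\begin{equation}\label{eq:conc}
\P(F\geq\E F+s)\leq\exp\big(-ds^2/(12L^2)\big)\qquad\forall s>0 .
\end{equation}

\begin{lemma}\label{lem:conc}
If $M$ is an $L$-Lipschitz map from $U(d)^n$ to the $d\times d$ Hermitian matrices with the operator norm, then $\E\|M-\E M\|^2\leq CL^2$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:conc} to $\pm\langle\varphi|M|\varphi\rangle$ for $\varphi$ in a $1/4$-net of the unit sphere with at most $9^{2d}$ points. This gives $\P(\|M-\E M\|>2sL)\leq2\cdot81^de^{-ds^2/12}$, which is at most $2e^{-s^2/24}$ for $s\geq11$. Now integrate in $s$.
\end{proof}

\section{Compatibility and incompatibility of random dichotomic measurements}\label{sec:dichotomic}

In this section we write $S_\eps=\sum_x\eps_xA_x$ for $\eps\in\{\pm1\}^g$. As $A_x$ and $-A_x$ have the same law, each $S_\eps$ is distributed like $S=\sum_xA_x$.

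\subsection{A fixed number of measurements}
The universal bound $1/\sqrt g$ is attained by a joint measurement proportional to $(\sqrt gI+S_\eps)^2$ \cite{Des26}. We show that this joint measurement can be nearly optimal only if the observables nearly anticommute on some state. Three free observables cannot do so.

\begin{theorem}\label{th:fixed}
Fix $g\geq3$. With high probability as $d\to\infty$,
\[ \tau(\mathrm P)\geq\frac1{\sqrt g}\left(1+\frac1{128\,g\,(2+\sqrt g)^2}\right). \]
\end{theorem}

\begin{proof}
Take $\rho$ and $W_x$ optimal in \eqref{eq:sdp}. Set $Z_\eps=\rho-\sum_x\eps_xW_x\geq0$ and $F_\eps=\sqrt gI+S_\eps$. Expanding the square, we find
\begin{equation}\label{eq:slack}
\zeta:=\Av_\eps\Tr(Z_\eps F_\eps^2)=2g-\frac{2\sqrt g}{\tau(\mathrm P)} .
\end{equation}
Since $\Av_\eps\Tr Z_\eps=1$, the Cauchy--Schwarz inequality gives $\Av_\eps\|Z_\eps F_\eps\|_1\leq\sqrt\zeta$. Hence, for $x\neq y$, the matrices
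\[ C_x=\Av_\eps\eps_xZ_\eps F_\eps=\rho A_x-\sqrt gW_x,\qquad C_{xy}=\Av_\eps\eps_x\eps_yZ_\eps F_\eps=-W_xA_y-W_yA_x \]
have trace norm at most $\sqrt\zeta$. The anticommutator $N_{xy}=A_xA_y+A_yA_x$ has norm at most $2$ and satisfies
\[ \rho N_{xy}=C_xA_y+C_yA_x-\sqrt g\,C_{xy}. \]
It follows that
\begin{equation}\label{eq:anticommute}
\lambda_{\min}(N_{12}^2+N_{13}^2)\leq\Tr\big(\rho(N_{12}^2+N_{13}^2)\big)\leq4(2+\sqrt g)\sqrt\zeta .
\end{equation}

Now $N_{12}^2+N_{13}^2=4I+u+u^*+v+v^*$, where $u=(A_1A_2)^2$ and $v=(A_1A_3)^2$. The elements $a_1a_2$ and $a_1a_3$ freely generate a free group, and hence so do their squares. By strong asymptotic freeness and Kesten's theorem \cite{Kes59}, $\|u+u^*+v+v^*\|\to2\sqrt3$ in probability. As $4-2\sqrt3>1/2$, Eq.~\eqref{eq:anticommute} gives $\zeta\geq1/(64(2+\sqrt g)^2)$ with high probability. Finally, Eq.~\eqref{eq:slack} gives $\sqrt g\,\tau(\mathrm P)=(1-\zeta/(2g))^{-1}\geq1+\zeta/(2g)$.
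\end{proof}

\subsection{A growing number of measurements}
Here $g$ and $d$ both tend to infinity, with no relation between them. Let $\sigma$ be the semicircle law on $[-2,2]$. We first need the spectrum of $S$ in this joint limit.

\begin{lemma}\label{lem:semicircle}
As $g,d\to\infty$, we have $\E\|S\|/\sqrt g\to2$ and $\E\tr h(S/\sqrt g)\to\int h\dd\sigma$ for every bounded Lipschitz function $h$.
\end{lemma}

\begin{proof}
Let $W$ be a GUE matrix with limiting spectral law $\sigma$. Its extreme eigenvalues tend to $\pm2$, and every moment of $\|W\|$ is bounded in $d$ \cite{AGZ10}. So both statements hold with $W$ in place of $S/\sqrt g$.

Fix $n\geq2$ and let $B=(A_1+\dots+A_n)/\sqrt n$. Both $B$ and $W$ are unitarily invariant. We can therefore couple them as $B=V\diag(b)V^*$ and $W=V\diag(w)V^*$, where $b,w$ are the ordered spectra and $V$ is an independent Haar unitary. Put $D=\diag(b-w)$.

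By strong asymptotic freeness, the spectral law and the extreme eigenvalues of $B$ converge as $d\to\infty$ to the rescaled Kesten--McKay law and to the endpoints of its support \cite{Kes59}. This support is the interval $|s|\leq2\sqrt{1-1/n}$, and the law tends to $\sigma$ as $n\to\infty$. Monotone functions on $[0,1]$ that converge pointwise to a continuous limit converge uniformly. Applying this to quantile functions, we get $\E\|D\|^2\to r_n^2$ as $d\to\infty$, where $r_n$ is the uniform distance between the two limiting quantile functions. We also get $r_n\to0$ as $n\to\infty$.

Let $q=\lfloor g/n\rfloor$ and take $q$ independent copies of this coupling. Given the $D_j$, the matrix $\sum_j(B_j-W_j)=\sum_jV_jD_jV_j^*$ is a Lipschitz function of the $V_j$ with constant $2(\sum_j\|D_j\|^2)^{1/2}$. Its conditional mean is $(\sum_j\tr D_j)I$, and the $\tr D_j$ are independent and centered. Lemma \ref{lem:conc} therefore gives
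\[ \E\Big\|q^{-1/2}\sum_jB_j-q^{-1/2}\sum_jW_j\Big\|^2\leq C\,\E\|D\|^2 . \]
The matrix $W'=q^{-1/2}\sum_jW_j$ is again GUE. Moreover, $S$ has the law of $\sqrt n\sum_jB_j$ plus a matrix of norm at most $n$. We have thus coupled $S$ and $W'$ so that $\limsup\E\|S/\sqrt g-W'\|\leq C'r_n$, with $C'$ absolute. We conclude by Weyl's eigenvalue perturbation inequality, letting $n\to\infty$.
\end{proof}

For some structured families, the top eigenprojections of the sums $S_\eps$ form a joint measurement after normalization \cite{DSFB19,DF26}. For random families we use a smooth spectral cutoff instead, and control its marginals by concentration.

\begin{proposition}\label{prop:dich-lower}
For every $\delta\in(0,1)$, we have $\tau(\mathrm P)\geq(2-\delta)/\sqrt g$ with high probability as $g,d\to\infty$.
\end{proposition}

\begin{proof}
Choose a smooth function $h\geq0$ supported in $[2-\delta/2,2]$ with $\int h\dd\sigma=1$. By Lemma \ref{lem:semicircle}, $\kappa:=\E\tr h(S/\sqrt g)\to1$. Define
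\[ G_\eps=\kappa^{-1}h(S_\eps/\sqrt g),\qquad Y=\Av_\eps G_\eps,\qquad M_x=\Av_\eps\eps_xG_\eps . \]
In the notation of Lemma \ref{lem:repair}, $\Delta_{\pm|x}=\pm(tA_x-M_x)$.

\emph{Means.} Unitary invariance gives $\E Y=I$. With $T_\eps=g^{-1/2}\sum_{y\neq x}\eps_yA_y$, we have
\begin{equation}\label{eq:Mx}
M_x=\frac1{2\kappa}\Av_\eps\big[h(T_\eps+A_x/\sqrt g)-h(T_\eps-A_x/\sqrt g)\big].
\end{equation}
The map $F(A)=\E\,h(T_\eps+A/\sqrt g)$ does not depend on $\eps$ or $x$, and satisfies $F(VAV^*)=VF(A)V^*$ for all unitaries $V$. On the orbit of traceless Hermitian unitaries, it is therefore of the form $F(A)=\alpha I+\beta A$ with constants $\alpha,\beta$. Thus $\E[M_x\,|\,U_x]=tA_x$ with $t=\beta/\kappa$. To compute $t$, we sum the identity $t=\E\tr(A_xM_x)$ over $x$ and use Lemma \ref{lem:semicircle}:
\[ \sqrt g\,t=\kappa^{-1}\E\tr\Big[\frac S{\sqrt g}\,h\Big(\frac S{\sqrt g}\Big)\Big]\longrightarrow\int sh(s)\dd\sigma(s)\geq2-\frac\delta2 . \]

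\emph{Fluctuations.} By Duhamel's formula, the first two derivatives of $X\mapsto e^{isX}$ on Hermitian matrices are bounded in operator norm by $|s|$ and $s^2$. By Fourier inversion, those of $X\mapsto h(X)$ are bounded by a constant $C_h$ independent of $d$. Hence $\|h(X)-h(X')\|\leq C_h\|X-X'\|$ and
\begin{equation}\label{eq:second-difference}
\big\|[h(X+B)-h(X-B)]-[h(X'+B)-h(X'-B)]\big\|\leq2C_h\|B\|\,\|X-X'\| .
\end{equation}
For two tuples of unitaries, orthogonality of the signs gives
\[ \Av_\eps\Big\|\sum_y\eps_y(A_y-A'_y)\Big\|\leq\Big(\sum_y\|A_y-A'_y\|_2^2\Big)^{1/2}\leq2\Big(\sum_y\|U_y-U'_y\|_2^2\Big)^{1/2}. \]
So $Y$ is an $O(g^{-1/2})$-Lipschitz function of $(U_y)_y$. By Eqs.~\eqref{eq:Mx} and \eqref{eq:second-difference}, for fixed $U_x$ the matrix $M_x$ is an $O(g^{-1})$-Lipschitz function of $(U_y)_{y\neq x}$. Lemma \ref{lem:conc} yields
\[ \E\|Y-I\|^2=O(1/g),\qquad\E\sum_x\|M_x-tA_x\|^2=O(1/g). \]
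By Markov's inequality, Lemma \ref{lem:repair} applies with high probability with tolerance $g^{-1/4}$. This gives $\tau(\mathrm P)\geq(1-o(1))t$.
\end{proof}

\begin{theorem}\label{th:dichotomic}
For every $\delta\in(0,1)$, with high probability as $g,d\to\infty$,
\[ \max\Big\{\frac{2-\delta}{\sqrt g},\,c(d)\Big\}\leq\tau(\mathrm P)\leq\min\Big\{\frac{2+\delta}{\sqrt g}+\frac7{\sqrt d},\ \frac{4+\delta}{\sqrt g}+c(d)\Big\}. \]
In particular, $\sqrt g\,\tau(\mathrm P)\to2$ in probability if $g/d\to0$, and $\tau(\mathrm P)/c(d)\to1$ in probability if $g/d\to\infty$.
\end{theorem}

\begin{proof}
The lower bounds are Propositions \ref{prop:dich-lower} and \ref{prop:known}(2). By Eq.~\eqref{eq:colinear}, $\tau(\mathrm P)\leq\xi/g$, where $\xi=\max_\eps\lambda_{\max}(S_\eps)$. Each $\lambda_{\max}(S_\eps)$ is $2\sqrt g$-Lipschitz, and hence so is $\xi$. By Eq.~\eqref{eq:conc} and a union bound,
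\[ \P\big(\xi\geq\E\|S\|+7g/\sqrt d\big)\leq2^ge^{-49g/48}\to0 . \]
Together with Lemma \ref{lem:semicircle}, this proves the first upper bound.

For the second, write $\xi=\max_{\|\varphi\|=1}\sum_x|X_x(\varphi)|$ with $X_x(\varphi)=\langle\varphi|A_x|\varphi\rangle$. For fixed $\varphi$, the variable $X_x(\varphi)$ has density proportional to $(1-s^2)^{d/2-1}$ on $[-1,1]$, so that $\E|X_x(\varphi)|=c(d)$. Symmetrization and the contraction principle \cite[Section 11.3]{BLM13} give
\[ \E\xi-gc(d)\leq2\,\E\Av_\eps\max_\varphi\sum_x\eps_x|X_x(\varphi)|\leq2\,\E\Av_\eps\max_\varphi\sum_x\eps_xX_x(\varphi)\leq2\,\E\|S\| . \]
We conclude with Lemma \ref{lem:semicircle}, since $\P(\xi\geq\E\xi+\delta\sqrt g/2)\leq e^{-d\delta^2/192}$ by Eq.~\eqref{eq:conc}.
\end{proof}

\subsection{Comparison to previous work}
For fixed $g$, it was known that $1/\sqrt g\leq\tau(\mathrm P)\leq2\sqrt{g-1}/g+o(1)$ \cite[Section 4.2]{BLN25}, and the lower bound was conjectured to be the limit. Theorem \ref{th:dichotomic} shows that the upper bound is the one that becomes sharp as $g\to\infty$. In the range $g\leq3d$ of \cite[Theorem 4.5]{BLN25}, it lowers the constant $31$ to $4+\sqrt{6/\pi}+o(1)<5.4$ when $g\to\infty$. For $g\gg d\gg1$, it shows that random measurements asymptotically attain the universal bound $c(d)$.

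\section{Compatibility and incompatibility of random basis measurements}\label{sec:bases}

We set $\gamma_d=g\log d/d$. The function $\Lambda$ of Eq.~\eqref{eq:Lambda} is continuous, increasing and concave, with $\Lambda(0)=1$ and $\Lambda(\gamma)/\gamma\to1$ as $\gamma\to\infty$.

\subsection{Incompatibility of random bases}
The upper bound is a net argument, of the kind used for submatrices of Haar and Wishart matrices \cite{ALPZ16,CJL19}. Taking the net in $\C^g$, rather than in $\C^d$ as in \cite{BLN25}, makes its cost negligible.

\begin{lemma}\label{lem:tail}
Let $v_1,\dots,v_g$ be independent uniform unit vectors in $\C^n$, $n\geq2$. For $s\geq0$ and $0<\delta<1$,
\[ \P\left(\Big\|\sum_x\proj{v_x}\Big\|>\frac{n\,\Lambda(s)}{(n-1)(1-\delta)^2}\right)\leq(3/\delta)^{2g}e^{-ns}. \]
\end{lemma}

\begin{proof}
Let $V$ be the matrix with columns $v_x$, so that the norm in question is $\|V\|^2$. Choose independent radii $r_x$ such that the $r_xv_x$ are standard complex Gaussian vectors. By H\"older's inequality, $\mu=\E r_x$ satisfies $\mu^2\geq(\E r_x^2)^3/\E r_x^4=n^2/(n+1)\geq n-1$. For a unit vector $c\in\C^g$ and $0\leq\theta<1$, Jensen's inequality in the radii gives
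\[ \E\exp(\theta\mu^2\|Vc\|^2)\leq\E\exp\Big(\theta\Big\|\sum_xc_xr_xv_x\Big\|^2\Big)=(1-\theta)^{-n}. \]
Taking $\theta=1-1/\Lambda(s)$, we get $\P(\mu^2\|Vc\|^2>n\Lambda(s))\leq e^{-ns}$. Finally, $\|V\|\leq(1-\delta)^{-1}\max_c\|Vc\|$, where $c$ runs over a $\delta$-net with at most $(3/\delta)^{2g}$ points.
\end{proof}

\begin{proposition}\label{prop:bases-upper}
With probability at least $1-e^{-\sqrt d}$, we have $g\tau(\mathrm B)\leq(1+o(1))\Lambda(\gamma_d)$, where $o(1)\to0$ as $d\to\infty$ uniformly in $g$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:tail} to each of the $d^g$ tuples $(u_{f(x)|x})_x$, with $n=d$, $\delta=1/\log d$ and
\[ s=\frac{g\log d+2g\log(3\log d)+\sqrt d}{d}=(1+o(1))\gamma_d+d^{-1/2}. \]
The total failure probability is at most $e^{-\sqrt d}$. Concavity gives $\Lambda(a\gamma+b)\leq a\Lambda(\gamma)+\Lambda(b)-1$ for $a\geq1$ and $b\geq0$, so $\Lambda(s)\leq(1+o(1))\Lambda(\gamma_d)$. The claim follows from Eq.~\eqref{eq:colinear}.
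\end{proof}

\subsection{Compatibility of random bases}\label{sec:construction}
Proposition \ref{prop:known} already matches this upper bound if $\gamma_d\to0$ or $\gamma_d\to\infty$. In this subsection we assume that $\gamma_d\to\gamma\in(0,\infty)$. Let $\psi(s)=s-\log(1+s)$, and fix $\nu>0$ with $\psi(\nu)<\gamma$, that is, with $1+\nu<\Lambda(\gamma)$. Set
\[ m=\lfloor\nu d/g\rfloor,\qquad N=gm,\qquad t=\frac{N+d}{g(d+m)} . \]
Then $m\sim(\nu/\gamma)\log d$, $N\leq\nu d$, $N/d\to\nu$ and $gt\to1+\nu$. Our aim is to prove that $\tau(\mathrm B)\geq(1-o(1))t$.

All estimates below hold for $d$ large, and $c,C>0$ denote constants that depend only on $\gamma$ and $\nu$. We fix a constant $y_0\in(0,1)$ such that $e^{2m\sqrt{y_0}}\leq\sqrt d$, and put
\begin{equation}\label{eq:constants}
\alpha=\frac{y_0}{4\nu},\qquad\zeta=\frac{\alpha(\gamma-\psi(\nu))}2 .
\end{equation}

\subsubsection*{The construction}
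Let $D_n=\binom{d+n-1}n$. For unit vectors $u,\varphi$, let $\ell(u,\varphi)=D_m|\langle u|\varphi\rangle|^{2m}$. The monomials $\varphi^p=\prod_j\varphi_j^{p_j}$ are orthogonal on the sphere, with $\int|\varphi^p|^2\dd\varphi=\prod_jp_j!/(d)_{|p|}$. Hence $\ell$ has mean $1$ in each variable, and
\begin{equation}\label{eq:first-moment}
\int\ell(u,\varphi)\proj\varphi\dd\varphi=\frac{I+m\proj u}{d+m} .
\end{equation}
For $f\in[d]^g$ and $T\subseteq[g]$, define
\[ R_f=d\int\prod_{x=1}^g\ell(u_{f(x)|x},\varphi)\,\proj\varphi\dd\varphi,\qquad z_{f,T}=\int\prod_{x\in T}\ell(u_{f(x)|x},\varphi)\dd\varphi . \]
We write $z_f=z_{f,[g]}=\tr R_f$, so that $\E z_f=1$. Consider also the linear map
\[ \Phi(X)=\frac{(N+d)X-(\Tr X)I}N , \]
which fixes $I$ and multiplies traceless matrices by $1+d/N$.

\begin{lemma}\label{lem:positive}
For every $f$, we have $\Phi(R_f)\geq0$.
\end{lemma}

\begin{proof}
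We can write $\prod_x\ell(u_{f(x)|x},\varphi)=|Q(\varphi)|^2$ for a homogeneous polynomial $Q$ of degree $N$. Given a unit vector $v$, choose coordinates in which $\varphi_1=\langle v|\varphi\rangle$. For $|p|=N$,
\[ \int|\varphi_1\varphi^p|^2\dd\varphi=\frac{p_1+1}{N+d}\int|\varphi^p|^2\dd\varphi . \]
By orthogonality, $\int|\varphi_1Q|^2\geq(N+d)^{-1}\int|Q|^2$. This says that $(N+d)\langle v|R_f|v\rangle\geq\Tr R_f$.
\end{proof}

Up to normalization, $\Phi(R_f)$ describes the following event. We make $N$ copies of the input with Werner's cloner \cite{Wer98}, measure $m$ of them in each basis, and find that all copies assigned to $x$ give the outcome $f(x)$. The case $m=1$ is the joint measurement of \cite{HSTZ14}. For $m>1$ there is a post-selection, and we must show that its success probability hardly depends on the input.

To do this we discard some atypical outcomes. Call $f$ \emph{good} if
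\[ \Big\|\sum_{x\in T}P_{f(x)|x}\Big\|\leq1+\frac{m|T|}d+\zeta\qquad\forall T\subseteq[g], \]
and \emph{bad} otherwise. Our approximate joint measurement is
\begin{equation}\label{eq:parent}
G_f=\one_{f\text{ good}}\,\Phi(R_f).
\end{equation}
We analyze it by a truncated second moment computation, a method familiar from planted models in statistics (see e.g.~\cite{PWB20}).

\subsubsection*{The truncation}

\begin{lemma}\label{lem:good}
\leavevmode
\begin{enumerate}
\item For every $f$, we have $\E[z_f\one_{f\text{ bad}}]\leq e^{-cd}$.
\item Uniformly over good $f$ and $T\subseteq[g]$, we have $\frac1d\log z_{f,T}\leq\frac{|T|}g\psi(\nu)+\zeta+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_x=u_{f(x)|x}$.

(1) The expectation is the probability that $f$ is bad when $\varphi$ is uniform and, given $\varphi$, the $u_x$ are independent with density $\ell(\cdot,\varphi)$. Under this law,
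\[ u_x=w_x\varphi+\sqrt{1-|w_x|^2}\,v_x, \]
where the $|w_x|^2$ are independent $\mathrm{Beta}(m+1,d-1)$ variables and the $v_x$ are independent uniform unit vectors in $\varphi^\perp$. Splitting a linear combination of the $u_x$ along $\varphi$ and $\varphi^\perp$ gives
\[ \Big\|\sum_{x\in T}\proj{u_x}\Big\|\leq\sum_{x\in T}|w_x|^2+\Big\|\sum_{x=1}^g\proj{v_x}\Big\| . \]
We apply Lemma \ref{lem:tail} with $n=d-1$ and small fixed $s,\delta$. Since $g=o(d)$, the last norm exceeds $1+\zeta/2$ with probability at most $e^{-cd}$.

Next, $\E|w_x|^{2j}=(m+1)_j/(d+m)_j\leq(m+1)_j/d^j$. So for $0\leq\theta\leq1/2$,
\[ \E e^{\theta d|w_x|^2}\leq(1-\theta)^{-(m+1)}\leq e^{(m+1)(\theta+\theta^2)}, \]
and therefore
\[ \P\Big(\sum_{x\in T}|w_x|^2>\frac{m|T|}d+\frac\zeta2\Big)\leq\exp\Big(-\frac{\theta\zeta d}2+\theta^2\nu d+g\Big). \]
Take $\theta=\min(1/2,\zeta/(4\nu))$ and sum over the $2^g=e^{o(d)}$ sets $T$.

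(2) The case $T=\emptyset$ is trivial. Let $j=|T|\geq1$, $n=mj$, $s=n/d$ and $\lambda=1+s+\zeta$. As $f$ is good, $\sum_{x\in T}\proj{u_x}\leq\lambda\Pi$ for a projection $\Pi$ of rank $j$. The arithmetic--geometric mean inequality gives
\[ z_{f,T}\leq D_m^j\Big(\frac\lambda j\Big)^n\int\langle\varphi|\Pi|\varphi\rangle^n\dd\varphi=D_m^j\Big(\frac\lambda j\Big)^n\binom{n+j-1}n\frac1{D_n}. \]
From $D_m\leq(e(d+m)/m)^m$ we get $D_m^j(\lambda/j)^n\leq(e\lambda/s)^ne^{\nu m}$. The binomial coefficient is at most $(e(m+1))^g=e^{o(d)}$. By Stirling's formula, uniformly in $n\leq\nu d$,
\[ \log D_n=d\big[(1+s)\log(1+s)-s\log s\big]+O(\log d). \]
Altogether,
\[ \frac1d\log z_{f,T}\leq\psi(s)+s\log\frac\lambda{1+s}+o(1)\leq\psi(s)+\zeta+o(1). \]
Finally $s\leq j\nu/g$, and $\psi$ is increasing and convex with $\psi(0)=0$, so $\psi(s)\leq(j/g)\psi(\nu)$.
\end{proof}

\subsubsection*{The second moment}
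Let $\beta$ be the law of $y=|\langle\varphi|\varphi'\rangle|^2$ for independent uniform $\varphi,\varphi'$. Its density is $(d-1)(1-y)^{d-2}$. Since $jm\sqrt y\leq dy/4+j^2m^2/d$, we have for each fixed $j\geq0$
\begin{equation}\label{eq:beta}
\int_0^1(1+dy)^je^{jm\sqrt y}e^{dy/4}\dd\beta(y)=O(1),\qquad\beta([y_0,1])\leq e^{-(d-1)y_0}.
\end{equation}
For two distinct columns $u,u'$ of a Haar unitary, the quantities
\[ a(y)=\E[\ell(u,\varphi)\ell(u,\varphi')],\qquad b(y)=\E[\ell(u,\varphi)\ell(u',\varphi')],\qquad K(y)=\frac{a(y)+(d-1)b(y)}d \]
depend on $\varphi,\varphi'$ only through $y$. Given $u$, the vector $u'$ is uniform in $u^\perp$, so
\begin{equation}\label{eq:conditional}
\E[\ell(u',\varphi')\,|\,u]=b_*\big(1-|\langle u|\varphi'\rangle|^2\big)^m\leq b_*,\qquad b_*:=1+\frac m{d-1}.
\end{equation}
In particular $b(y)\leq b_*$. Note that $b_*^g\leq e^{2\nu}$.

\begin{lemma}\label{lem:kernel}
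We have $\int(K-1)\dd\beta=\int y(K-1)\dd\beta=0$. Moreover, for all $y\in[0,1]$,
\begin{gather*}
a(y)\leq\min\big(4^m,e^{2m\sqrt y}\big),\qquad|a(y)-a(0)|\leq m^2y\,e^{2m\sqrt y},\\
|K(y)-1|\leq C\,\frac{m^4}{d^3}\,(1+dy)^2e^{2m\sqrt y}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $L(\varphi)=\Av_i\ell(u_{i|1},\varphi)$, so that $K(y)=\E[L(\varphi)L(\varphi')]$. By Eq.~\eqref{eq:first-moment}, $\int L\dd\varphi=1$ and $\int L\,\proj\varphi\dd\varphi=I/d$ for every basis. Hence $\int K\dd\beta=1$ and $\int yK\dd\beta=\Tr(I/d^2)=\int y\dd\beta$.

Wick's formula for a complex Gaussian vector, divided by the moment $(d)_{m+j}$ of its squared norm, gives
\begin{equation}\label{eq:wick}
\E\big[\ell(u,\varphi)|\langle u|\varphi'\rangle|^{2j}\big]=\frac{j!}{(d+m)_j}\sum_l\binom ml\binom jl y^l .
\end{equation}
With $j=m$, we get $a(y)=a(0)\sum_l\binom ml^2y^l$, where $a(0)=(d)_m/(d+m)_m\leq1$. This sum is at most $4^m$. Its terms of degree at least $p$ add up to at most
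\[ \sum_{l\geq p}\frac{(m^2y)^l}{l!^2}\leq(m^2y)^pe^{2m\sqrt y}. \]
The cases $p=0,1$ give the bounds on $a$.

To treat $b$, expand the power in Eq.~\eqref{eq:conditional} and use Eq.~\eqref{eq:wick}. The coefficient of $y^l$ in $b$ has modulus at most
\[ 2m^l\sum_{j\geq l}\binom jl\Big(\frac md\Big)^j=\frac{2(m^2/d)^l}{(1-m/d)^{l+1}}\leq4\Big(\frac{2m^2}d\Big)^l . \]
Combined with the case $p=2$ above, this shows that $K-1$ is an affine function plus a remainder $r$ with $|r(y)|\leq Cm^4d^{-1}y^2e^{2m\sqrt y}$. By Eq.~\eqref{eq:beta}, $\|r\|_{L^2(\beta)}\leq Cm^4/d^3$.

The functions $1$ and $e_1(y)=(dy-1)\sqrt{(d+1)/(d-1)}$ form an orthonormal basis of the affine functions in $L^2(\beta)$, and $K-1$ is orthogonal to both. Hence $K-1=r-\langle r,1\rangle-\langle r,e_1\rangle e_1$, which gives the last bound.
\end{proof}

\begin{proposition}\label{prop:second-moment}
Let $X_{i|x}=\Av_{f:f(x)=i}\one_{f\text{ good}}R_f$ and $\bar X_{i|x}=d(I+mP_{i|x})/(d+m)$. Then
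\[ \E\|X_{i|x}-\bar X_{i|x}\|_2^2\leq C\,\frac{gm^6}{d^3}=O(d^{-3/2}). \]
\end{proposition}

\begin{proof}
Fix $i,x$ and drop these indices. By Eq.~\eqref{eq:first-moment}, $\E[R_f\,|\,U_x]=\bar X$ whenever $f(x)=i$. The number $\Tr\bar X^2$ is deterministic and equals $d^2\int ya(y)\dd\beta$. As $\|\bar X\|\leq m+1$, Lemma \ref{lem:good}(1) gives $\E\Tr(X\bar X)\geq\Tr\bar X^2-d(m+1)e^{-cd}$. Thus, after decreasing $c$,
\begin{equation}\label{eq:variance}
\E\|X-\bar X\|_2^2\leq\E\Tr X^2-d^2\int_0^1ya\dd\beta+e^{-cd}.
\end{equation}
We expand $\E\Tr X^2$ as an average over pairs $f,f'$ with $f(x)=f'(x)=i$. We sort these pairs by the set $T\ni x$ of coordinates on which $f$ and $f'$ agree.

\emph{Pairs with $|T|\geq\alpha g$.} We have $\Tr(R_fR_{f'})\leq d^2z_fz_{f'}$. Condition on the $g$ vectors selected by $f$, which determine $z_f$ and whether $f$ is good. By Eq.~\eqref{eq:conditional}, the conditional mean of $z_{f'}$ is at most $e^{2\nu}z_{f,T}$. Lemma \ref{lem:good}(2) and $\E z_f=1$ then give
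\[ \E[\one_{f\text{ good}}\,z_fz_{f'}]\leq\exp\Big(d\Big[\frac{|T|}g\psi(\nu)+\zeta+o(1)\Big]\Big). \]
The proportion of pairs with a given $T$ is at most $d^{1-|T|}=d\exp(-d\gamma_d|T|/g)$, and there are $e^{o(d)}$ sets $T$. By Eq.~\eqref{eq:constants}, these pairs contribute at most
\[ \exp\big(d[-\alpha(\gamma-\psi(\nu))+\zeta+o(1)]\big)=e^{-\zeta d+o(d)}. \]

\emph{Pairs with $|T|<\alpha g$.} Since $\Tr(R_fR_{f'})\geq0$, we may drop the indicators. Independence of the bases gives
\[ \E\Tr(R_fR_{f'})=d^2\int_0^1y\,a^{|T|}b^{g-|T|}\dd\beta . \]
The integrand is at most $4^{\alpha\nu d}e^{2\nu}\leq Ce^{y_0d/2}$, so by Eq.~\eqref{eq:beta} the range $y>y_0$ contributes at most $e^{-cd}$. On the range $y\leq y_0$, we get an upper bound by including all pairs again. The average of $a^{|T|}b^{g-|T|}$ over all pairs is $aK^{g-1}$. Inserting these estimates in Eq.~\eqref{eq:variance}, we obtain
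\begin{equation}\label{eq:small-overlap}
\E\|X-\bar X\|_2^2\leq d^2\int_0^{y_0}ya\,(K^{g-1}-1)\dd\beta+e^{-cd}.
\end{equation}

\emph{The remaining integral.} Set $\omega=(g-1)(K-1)$. As $K\geq0$,
\[ K^{g-1}-1\leq e^\omega-1\leq\omega+\omega^2e^{|\omega|}. \]
On $[0,y_0]$, Lemma \ref{lem:kernel} and the choice of $y_0$ give $|\omega|\leq Cm^4d^{-1/2}(1+dy)\leq(1+dy)/4$. By Lemma \ref{lem:kernel} and Eq.~\eqref{eq:beta},
\[ d^2\int_0^{y_0}ya\,\omega^2e^{|\omega|}\dd\beta\leq C\,\frac{g^2m^8}{d^5}\leq C\,\frac{gm^6}{d^3}. \]
For the linear term we use in addition that $\int_0^1y\omega\dd\beta=0$:
\[ d^2\int_0^{y_0}ya\,\omega\dd\beta=d^2\int_0^{y_0}y\,(a-a(0))\,\omega\dd\beta-d^2a(0)\int_{y_0}^1y\omega\dd\beta\leq C\,\frac{gm^6}{d^3}+e^{-cd}. \]
Here the integral over $[y_0,1]$ is exponentially small because $|\omega|\leq d^C$ on $[0,1]$. Together with Eq.~\eqref{eq:small-overlap}, this proves the proposition.
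\end{proof}

\begin{proposition}\label{prop:bases-lower}
If $\gamma_d\to\gamma\in(0,\infty)$ and $1<1+\nu<\Lambda(\gamma)$, then $g\tau(\mathrm B)\geq1+\nu-o(1)$ with high probability.
\end{proposition}

\begin{proof}
We use the notation of Lemma \ref{lem:repair} for the matrices \eqref{eq:parent}, which are positive semidefinite by Lemma \ref{lem:positive}. We have $Y_{i|x}=\Phi(X_{i|x})$. Since $\bar X_{i|x}=I+\frac m{d+m}(dP_{i|x}-I)$, we also have
\[ \Phi(\bar X_{i|x})=I+t(dP_{i|x}-I). \]
Consequently,
\[ Y-I=\Av_i\Phi(X_{i|x}-\bar X_{i|x}),\qquad\Delta_{i|x}=(Y-I)-\Phi(X_{i|x}-\bar X_{i|x}). \]
The map $\Phi$ has norm $1+d/N=O(1)$ for $\|\cdot\|_2$. By Proposition \ref{prop:second-moment}, both $\E\|Y-I\|^2$ and $\E\|\Delta_{i|x}\|^2$ are $O(d^{-3/2})$.

Let $\delta=d^{-1/8}$. By Markov's inequality, with high probability $\|Y-I\|\leq\delta$ and $\sum_x\Av_i\|\Delta_{i|x}\|^2\leq\delta^2$. Let $\mathcal X$ be the set of those $x$ for which $\max_i\|\Delta_{i|x}\|>\delta$. Then
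\[ \E|\mathcal X|\leq C\,gd\cdot d^{-3/2}\delta^{-2}=Cgd^{-1/4}, \]
so $|\mathcal X|\leq\delta g$ with high probability.

Averaging $G_f$ over the coordinates in $\mathcal X$ changes neither $Y$ nor the $Y_{i|x}$ with $x\notin\mathcal X$. Lemma \ref{lem:repair} thus shows that the subfamily $(\mathrm B_x)_{x\notin\mathcal X}$ has compatibility degree at least $t/(1+9\delta)$. By Proposition \ref{prop:known}(1),
\[ \frac1{\tau(\mathrm B)}\leq\frac{1+9\delta}t+|\mathcal X|\leq\frac{(1+o(1))\,g}{1+\nu}. \qedhere \]
\end{proof}

\subsection{The compatibility degree of random bases}

\begin{theorem}\label{th:bases}
For every sequence $g=g(d)\geq1$, we have $g\tau(\mathrm B)/\Lambda(g\log d/d)\to1$ in probability as $d\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:bases-upper}. For the lower bound, it suffices to consider subsequences along which $\gamma_d$ has a limit $\gamma\in[0,\infty]$. If $\gamma=0$, then $\Lambda(\gamma_d)\to1$, and we use Proposition \ref{prop:known}(1). If $\gamma=\infty$, then $\Lambda(\gamma_d)/g\sim(\log d)/d$, and we use Proposition \ref{prop:known}(3). Otherwise, we apply Proposition \ref{prop:bases-lower} with $1+\nu$ arbitrarily close to $\Lambda(\gamma)$.
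\end{proof}

Let $\tau_{\mathrm b}(d,g)$ be the smallest compatibility degree of $g$ basis measurements on $\C^d$.

\begin{corollary}\label{cor:optimal}
Let $d\to\infty$ and $g=g(d)$.
\begin{enumerate}
\item With high probability, $\tau(\mathrm B)\leq3.15\,\tau_{\mathrm b}(d,g)$.
\item If $\gamma_d\to0$ or $\gamma_d\to\infty$, then $\tau(\mathrm B)/\tau_{\mathrm b}(d,g)\to1$ in probability.
\item If $\gamma_d\to\gamma\in(0,2/49)$, then there is $c>0$ such that $\tau(\mathrm B)\geq(1+c)\,\tau_{\mathrm b}(d,g)$ with high probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition \ref{prop:known} gives $g\tau_{\mathrm b}(d,g)\geq(1-o(1))\max(1,\gamma_d)$. Points (1) and (2) follow from Theorem \ref{th:bases}, since $\Lambda(\gamma)\leq\Lambda(1)\max(1,\gamma)$ and $\Lambda(1)=3.146\ldots$

For (3), let $n=\lceil7\log d\rceil$. There exist $g$ bases of $\C^n$ in which all overlaps between vectors of different bases have modulus at most $1/2$. Indeed, Haar bases fail to do so with probability at most $(gn)^2(3/4)^{n-1}$, which tends to $0$ because $gn=O(d)$ and $7\log(4/3)>2$. Complete them to bases of $\C^d$, with projections $E_{i|x}$, and let $\Pi$ project onto $\C^n$.

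Put $W_{i|x}=2E_{i|x}-\Pi$ for $i\leq n$, and $W_{i|x}=0$ otherwise. By Gershgorin's theorem applied to the Gram matrix, a sum of $j$ projections $E_{i|x}$ with $i\leq n$ and distinct $x$ is at most $\frac{j+1}2\Pi$. Hence $\sum_xW_{f(x)|x}\leq\Pi$ for all $f$. With $s=\tau(E)$, Eq.~\eqref{eq:witness} reads
\[ gn\big[s-(1-s)(n-2)/d\big]\leq n . \]
Therefore $g\tau_{\mathrm b}(d,g)\leq1+gn/d\to1+7\gamma$. On the other hand, $\psi(\nu)\leq\nu^2/2$ implies $\Lambda(\gamma)\geq1+\sqrt{2\gamma}$, which exceeds $1+7\gamma$ when $0<\gamma<2/49$.
\end{proof}

\subsection{Comparison to previous work}
For $g\geq2d$, Theorem \ref{th:bases} replaces the constant $135$ obtained from \cite[Theorem 5.5]{BLN25} by the optimal value $1+o(1)$. For smaller $g>2$, that paper gives the bound $O((\log d)/g)$ and leaves open the case of fixed $g$, where we find the limit $1/g$.

When $g$ is of order $d/\log d$, the cloning bound $(g+d)/(g(d+1))$ and the degree-two bound of \cite{Des26} are both asymptotic to $1/g$, while Proposition \ref{prop:known}(3) gives $\gamma/g$. Since $\Lambda(\gamma)>1+\gamma$, the true threshold exceeds even the sum of these two values. We also see that $g$ random bases are asymptotically as incompatible as the set of all bases, whose threshold is $(H_d-1)/(d-1)$ \cite{WJD07,UMG14}, if and only if $g\gg d/\log d$.

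\section{Conclusion and outlook}\label{sec:conclusion}

In every regime where we have computed it, the compatibility degree agrees to leading order with the witness bound \eqref{eq:colinear}. Whether random measurements are maximally incompatible to leading order depends on the parameters. Dichotomic ones are when $g\gg d\gg1$, and are not for fixed $g\geq3$. Random bases are optimal among bases away from the scale $g\asymp d/\log d$, and fail to be optimal on part of that scale.

Three questions remain open.
\begin{itemize}
\item What is the limit of $\sqrt g\,\tau(\mathrm P)$ when $g/d$ tends to a positive constant? Theorem \ref{th:dichotomic} gives only upper and lower bounds.
\item For fixed $g\geq3$, does $\tau(\mathrm P)$ converge as $d\to\infty$, and to what value? We have not tried to optimize the margin in Theorem \ref{th:fixed}.
\item What is the limit of $g\tau_{\mathrm b}(d,g)$ when $g\log d/d\to\gamma\in(0,\infty)$? In particular, does it equal $\Lambda(\gamma)$ for large $\gamma$?
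\end{itemize}

\end{document}
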